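# Which Symmetries Does PM-SDP Recover? Generic Point Clouds under Three-Dimensional, Reflection and Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procrustes matching (PM) asks for an orthogonal map and a relabeling that align two point clouds. Dym and Lipman proved that its semi-definite relaxation PM-SDP recovers all solutions of noiseless problems for generic asymmetric or bilaterally symmetric clouds. We ask how far this extends to other symmetry groups, for noiseless clouds in $\mathbb R^d$ made of at least $\binom{d+2}{3}$ generic orbits.

In dimension three we give a complete answer. Generic recovery holds for exactly four more groups: $C_3$, $C_{3h}$, $S_4$ and $D_3$. For $C_{3v}$ and $D_{3h}$, a generic cloud is recovered exactly when one of its points lies within $15^\circ$ of azimuth of a mirror. For every other finite group, the relaxation of a generic cloud has optimal solutions outside the convex hull of the true ones.

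We also classify reflection groups and abelian groups in every dimension. A reflection group is generically recovered only if its mirrors are pairwise perpendicular, so the theorem of Dym and Lipman cannot be extended to any other group in this class. For abelian groups the answer is a condition on products of characters. Finally, for products of planar rotation groups of order at least four, we show that the random algorithm for extracting a solution succeeds with probability exponentially small in the number of factors.

## 1. Introduction

Aligning two shapes is a basic task in geometry processing and structural biology, and the shapes involved are often symmetric. For point clouds $P,Q\in\mathbb R^{d\times n}$, whose columns are the points, the task is modeled by the Procrustes matching problem
$$
\min\ \|RP-QX\|_F^2\qquad\text{over } R\in\mathcal O(d),\ X\in\Pi_n .
$$
Here $\mathcal O(d)$ is the orthogonal group and $\Pi_n$ is the set of permutation matrices. The problem is *exact* if the minimum is zero.

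Maron et al. [10] introduced a semi-definite relaxation of PM, called PM-SDP. Dym and Lipman [5] analyzed it on exact problems. They assume that $PP^T$ has simple spectrum and that $P$ satisfies a condition called faithfulness. They prove that the orthogonal maps solving PM are then precisely the extreme points of the optimal set of PM-SDP, projected to the variable $R$. Maximizing a random linear functional over that set therefore returns a solution of PM with probability one. We call this procedure the *random algorithm*.

Simple spectrum forces every symmetry to be a diagonal sign matrix in the principal axes. So the theorem says nothing about a propeller, a prism or a viral capsid, for which repeated eigenvalues are unavoidable. Our goal is to find the symmetry groups to which it can be extended.

### 1.1. Main results

By the invariance of PM-SDP [5, §3.2], we may take $Q=P$ in an exact problem. We assume that the columns of $P$ are distinct, and identify $P$ with the set of its columns. Let $\mathrm{Sym}(P)\subset\mathcal O(d)$ be its symmetry group. Let $\mathcal N_R(P)$ be the set of $R$ coordinates of optimal solutions of PM-SDP. Borrowing a term from [4], we call $P$ *convex exact* if
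$$
\mathcal N_R(P)=\operatorname{conv}\mathrm{Sym}(P).
$$
This is the conclusion of the theorem of Dym and Lipman. For a finite symmetry group, it is equivalent to success of the random algorithm with probability one (Section 7).

Fix $d\ge2$, a finite group $G\subset\mathcal O(d)$ and an integer $m\ge\binom{d+2}{3}$. For $d=3$ this means $m\geq10$. A *$G$-cloud* is a union of $m$ orbits,
$$
P=Gp_1\cup\dots\cup Gp_m .
$$
"Almost every" refers to Lebesgue measure on $(p_1,\dots,p_m)$. Almost every $G$-cloud has symmetry group exactly $G$.

Our first theorem treats the dimension of rigid shape matching. We use Schoenflies notation, in which $S_4$ and $S_6$ are cyclic groups generated by rotary reflections.

**Theorem 1.** *Let $G\subset\mathcal O(3)$ be finite.*

1. *If $G$ is conjugate to a group of diagonal matrices, or is one of $C_3$, $C_{3h}$, $S_4$, $D_3$, then almost every $G$-cloud is convex exact.*
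2. *Let $G$ be $C_{3v}$ or $D_{3h}$. For almost every $G$-cloud, convex exactness holds if and only if some point, projected along the threefold axis, makes an angle of at most $15^\circ$ with a mirror containing that axis.*
3. *For every other $G$, almost every $G$-cloud fails to be convex exact. If $G$ is $S_6$, or has a rotation axis of order at least four that lies in no mirror, then no cloud with symmetry group $G$ is convex exact.*

There are eight diagonal groups up to conjugacy, and these are the groups within the scope of [5]. The theorem extends the list to twelve and shows that it ends there. Its last sentence applies, for example, to the rotation groups of the cube and the icosahedron.

Diagonal groups are abelian, and the full diagonal group is generated by reflections. We settle both of these classes in every dimension. Recall that type $A_1$ is the reflection group of a segment, and type $A_2$ is that of an equilateral triangle.

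**Theorem 2.** *Let $G\subset\mathcal O(d)$ be a finite group generated by reflections.*

1. *Suppose all irreducible components have type $A_1$ or $A_2$. For almost every $G$-cloud, convex exactness holds if and only if, in the plane of each $A_2$ component, the projection of some point makes an angle of at most $15^\circ$ with a mirror line.*
2. *If there is a component of any other type, almost every $G$-cloud fails to be convex exact.*

*In particular, almost every $G$-cloud is convex exact if and only if the mirrors of $G$ are pairwise perpendicular.*

In case 1, with $k$ components of type $A_2$ and independent standard Gaussian $p_i$, the probability of convex exactness is exactly $(1-2^{-m})^k$.

For abelian $G$, let $\lambda_1,\dots,\lambda_d$ be the characters by which $G$ acts on $\mathbb C^d$, listed with multiplicity. Call a character *isolated* if it is not real, occurs exactly once in the list, and is not a product $\lambda_r\lambda_s$ with $\lambda_r\ne1$ and $\lambda_s\ne1$. Here $r=s$ is allowed.

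**Theorem 3.** *Let $G\subset\mathcal O(d)$ be finite and abelian. If no character is isolated, almost every $G$-cloud is convex exact. Otherwise, no cloud with symmetry group $G$ is convex exact.*

For instance, the group of cyclic shifts of coordinates is generically recovered. The group generated by the signed shift $x\mapsto(-x_d,x_1,\dots,x_{d-1})$ is never recovered. The $N$-th roots of unity acting on $\mathbb C^2$ by $(\omega z_1,\omega^2z_2)$ are generically recovered for all $N\ge5$, so in dimension four the list of good groups is infinite.

The effect of failure on the random algorithm can be large.

**Theorem 4.** *Let $G$ be the product of $k$ cyclic rotation groups of order $N\ge4$, acting on $k$ mutually orthogonal planes in $\mathbb R^d$. For every cloud with symmetry group $G$, the random algorithm returns a solution of PM with probability at most $(4/5)^k$.*

In all our spurious solutions, the moments of $R$ come from a true probability measure on $\mathcal O(d)$. Hence no additional valid constraint on those moments can remove them.

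We do not classify the remaining groups for $d\ge4$, although Lemma 7 transfers our obstructions to many of them. Nor do we classify the exceptional clouds of measure zero.

**Related work.** The failures of PM-SDP reported in [5] are numerical, and concern asymmetric clouds with a repeated eigenvalue.

The closest work to ours is by Dym [4], who studies the doubly stochastic relaxation of graph matching, following the asymmetric results of [1]. We take from [4] the idea of fixing a group and asking about almost every input. That paper proves generic convex exactness for groups of involutions with a full orbit. It also proves a zero-one law for all permutation groups, with a procedure for testing a given group. Theorem 1(2) shows that the corresponding zero-one law is false for PM-SDP.

Hordan, Dym and Seppelt [7] prove worst-case lower bounds under simple spectrum for Weisfeiler–Leman tests. Niu, Schramm and Xu [12] treat noisy PM for Gaussian clouds, which have no symmetry. Linear descriptions of $\operatorname{conv}G$ for reflection groups are studied in [11]. The relations $\lambda=\lambda_r\lambda_s$ in Theorem 3 correspond to cubic invariants, which are familiar from orbit recovery [2].

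### 1.2. Conditions

Almost every $G$-cloud has the following properties.

- **(G1)** The norms $\|p_i\|$ are distinct.
- **(G2)** No nonzero homogeneous polynomial of degree one, two or three vanishes at all the $p_i$.
- **(G3)** $\mathrm{Sym}(P)=G$.

Property (G2) holds because $m$ is at least the dimension of the space of cubic forms.

For (G3), note that by (G1) a symmetry sends each $p_i$ into $Gp_i$. Once a basis $p_1,\dots,p_d$ is fixed, this leaves finitely many candidates. A candidate outside $G$ sends $p_{d+1}$ into $Gp_{d+1}$ only if $p_{d+1}$ lies in a finite union of proper subspaces.

Some proofs discard further null sets, which we indicate where they arise.

### 1.3. Paper organization

Section 2 recalls the relaxation, and Section 3 translates it into a moment problem. Section 4 proves the positive results, and Section 5 constructs the spurious solutions. Section 6 combines these to prove Theorems 1–3. Section 7 treats the random algorithm.

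### 1.4. Notation

We write $\mathcal P_2$ for the polynomials of degree at most two on $\mathbb R^d$, and $\mathbf 1$ for the all-ones vector. The $j$-th column of $X$ is $X_j$. Matrices carry the Frobenius inner product. We often identify a plane with $\mathbb C$, and write its real linear maps as $z\mapsto az+b\bar z$.

## 2. Convex relaxation

The variable of PM-SDP is a linear functional $\mu$ on the polynomials of degree at most two in the entries of $R$ and $X$. For $Q=P$ the program is
$$
\begin{aligned}
\min_\mu\quad&\mu\big[\|RP-PX\|_F^2\big]\\
\text{s.t.}\quad&\mu[1]=1,\qquad \mu[X]\mathbf 1=\mathbf 1,\qquad \mathbf 1^T\mu[X]=\mathbf 1^T,\\
&\mu[X_jX_j^T]=\operatorname{diag}(\mu[X_j]),\qquad j=1,\dots,n,\\
&\mu[RR^T]=\mu[R^TR]=\mathrm{Id},\\
&\mu[u^2]\ge0\quad\text{for all affine }u .
\end{aligned}\tag{1}
$$
Its value is zero. Let $\mathcal N(P)$ be its optimal set, so that $\mathcal N_R(P)=\{\mu[R]:\mu\in\mathcal N(P)\}$.

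The set $\mathcal N_R(P)$ is convex and compact, and it contains $\mathrm{Sym}(P)$. It is invariant under left and right multiplication by $\mathrm{Sym}(P)$ [5, §§3.1–3.2].

We call an affine polynomial $u$ *null* if $\mu[u^2]=0$. By Cauchy–Schwarz, this gives $\mu[uv]=0$ for all affine $v$. Null polynomials therefore form a vector space, and may be dropped from either factor of a product. We extend $\mu$ complex linearly when convenient.

## 3. Properties of the relaxation

Let $A\subset\mathbb R^d$ be finite. We call a probability measure $\nu$ on $\mathcal O(d)$ *admissible for $A$* if there is a doubly stochastic matrix $Y$, indexed by $A$, such that
$$
\mathbb E_\nu\, q(Rx)=\sum_{y\in A}Y_{yx}\,q(y)\qquad(x\in A,\ q\in\mathcal P_2).\tag{2}
$$
A measure that is admissible for each part of a partition of $A$ is admissible for $A$.

**Lemma 5.**

1. *If $\mu\in\mathcal N(P)$, then $Y=\mu[X]$ is doubly stochastic, and $\mu[q(Rx)]=\sum_yY_{yx}q(y)$ for all $x\in P$ and $q\in\mathcal P_2$.*
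2. *If $\nu$ is admissible for $P$, then $\mathbb E_\nu R\in\mathcal N_R(P)$.*

*Proof.* (1) We have $Y_{\ell j}=\mu[X_{\ell j}^2]\ge0$, so $Y$ is doubly stochastic. The entries of $RP-PX$ are null. So is $1-\sum_\ell X_{\ell j}$, since $\mu$ sends its square to $1-2+1$. Hence
$$
f(RP_j)-\sum_\ell f(P_\ell)X_{\ell j}
$$
is null for every affine $f$. The constraint on $\mu[X_jX_j^T]$ now gives the claim for products of two affine functions, and these span $\mathcal P_2$.

(2) We use the standard gluing of Gram matrices that underlies semi-definite completion [6, 10]. Let $H_0=L^2(\nu)$. Let $H_j$ be the $L^2$ space of the probability vector $Y_j$ on $P$, and let $E_j\subset H_j$ consist of the restrictions of affine functions.

By (2), sending $f|_P$ to the function $R\mapsto f(RP_j)$ is a well-defined isometry $E_j\to H_0$. Extend it by the identity on $E_j^\perp$ to an isometry
$$
T_j:H_j\to H_0\oplus E_1^\perp\oplus\dots\oplus E_n^\perp .
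$$
Represent $1$ and the entries of $R$ by the corresponding functions in $H_0$. Represent $X_{\ell j}$ by the image under $T_j$ of the indicator of $P_\ell$. Define $\mu$ by the Gram matrix of these vectors.

Since $T_j1=1$, we have $\mu[X]=Y$, and all the constraints in (1) hold. Each coordinate of $RP_j$ is represented by the same vector as the corresponding coordinate of $PX_j$. So the objective vanishes. ∎

The next lemma adapts the argument of [5, Lemma 7], applying it to each orbit separately.

**Lemma 6.** *Let $P$ be a $G$-cloud satisfying (G1) and (G2), and let $\mu\in\mathcal N(P)$.*

1. *For each $x\in P$ there is a probability vector $w$ on $G$ such that $\mu[q(Rx)]=\sum_gw_g\,q(gx)$ for all $q\in\mathcal P_2$.*
2. *If $C$ is symmetric and commutes with $G$, the entries of $RC-CR$ are null.*
3. *If $G$ fixes $v$, then $\mu[R]v=v$.*

*Proof.* Put $t_x=\|x\|^2$. Lemma 5 gives $t_x=\sum_yY_{yx}t_y$. Since $Y$ is doubly stochastic,
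$$
\sum_{x,y}Y_{yx}(t_y-t_x)^2=2\sum_xt_x^2-2\sum_xt_x\sum_yY_{yx}t_y=0 .
$$
By (G1), $Y$ is block diagonal with one block per orbit. This proves (1).

Let $C=\sum_{x\in Gp_i}xx^T$. Summing Lemma 5(1) over the orbit gives $\mu[RCR^T]=C$. Therefore
$$
\mu\big[\|RC-CR\|_F^2\big]=2\operatorname{tr}C^2-2\operatorname{tr}\big(\mu[RCR^T]C\big)=0 .
$$
By (G2), the matrices $p_ip_i^T$ span all symmetric matrices. Their averages over $G$ therefore span the symmetric matrices commuting with $G$, which proves (2).

In the same way, $\mu[R]$ fixes the centroid of each orbit. These centroids span the fixed space of $G$, which proves (3). ∎

*Remark (centering).* The centroid $v$ of $P$ is fixed by $G$. For almost every $P$, the cloud $P-v$ also satisfies (G1) and (G2). Indeed, these conditions say that certain polynomials in the $p_i$ are nonzero, and each of these polynomials is nonzero at some configuration with $\sum_ip_i=0$. (For (G2), rescale points in general position.) By Lemma 6(3), $Rv-v$ is null for the optimal solutions of either cloud. So the two clouds have the same optimal set and the same symmetries, and centering does not affect our results.

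Obstructions pass from pointwise stabilizers to the whole group.

**Lemma 7.** *Let $P$ be a finite $G$-invariant set. Let $U$ be a subspace, possibly zero, and let $H\subset G$ be its pointwise stabilizer, regarded as acting on $U^\perp$. Let $\pi$ be the orthogonal projection onto $U^\perp$.*

*Suppose a probability measure on $\mathcal O(U^\perp)$ is admissible for every orbit $H\pi(x)$ with $x\in P$, and has mean $M\notin\operatorname{conv}H$. Then $M\oplus\mathrm{Id}_U\in\mathcal N_R(P)\setminus\operatorname{conv}G$.*

*Proof.* Extend the random matrix by the identity on $U$. Each $H$-orbit in $P$ is a translate of some $H\pi(x)$ by a vector of $U$. The extended measure is therefore admissible for $P$, and Lemma 5(2) applies.

Suppose $M\oplus\mathrm{Id}_U=\sum_gw_gg$ is a convex combination. Then $u=\sum_gw_g\,gu$ for all $u\in U$. By strict convexity of the Euclidean ball, $gu=u$ whenever $w_g>0$. So $w$ is supported on $H$, which contradicts $M\notin\operatorname{conv}H$. ∎

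Call a finite orthogonal group $H$ *obstructed* if there is a null set $Z$ with the following property. For any finitely many points outside $Z$, a single measure with mean outside $\operatorname{conv}H$ is admissible for each of their orbits.

By Lemma 7 and (G3), if some pointwise stabilizer in $G$ is obstructed, then almost every $G$-cloud fails to be convex exact. If $Z$ can be taken empty, then every cloud with symmetry group $G$ fails.

## 4. Exact recovery

In this section $P$ satisfies (G1)–(G3), $\mu\in\mathcal N(P)$ and $M=\mu[R]$. In each case we must show that $M\in\operatorname{conv}G$.

### 4.1. Abelian groups

An abelian group splits $\mathbb R^d$ orthogonally into invariant lines and planes, and acts on each plane by rotations through a non-real character. Take a real coordinate on each line, and a complex coordinate together with its conjugate on each plane. This gives independent linear forms $z_1,\dots,z_d$ with
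$$
z_k(gx)=\lambda_k(g)z_k(x).
$$

**Proposition 8.** *If $G$ is abelian with no isolated character, almost every $G$-cloud is convex exact.*

*Proof.* By Lemma 6(2), $M$ commutes with the projections onto the lines and planes. So on a plane with coordinate $z_k$ we have
$$
z_k(Mx)=az_k(x)+b\overline{z_k(x)}.
$$
We claim that $b=0$.

Suppose first that $\lambda_k$ is repeated. Then $G$ acts in the same way on two planes, with coordinates $z$ and $z'$. The maps $(z,z')\mapsto(z',z)$ and $(z,z')\mapsto(iz',-iz)$, extended by zero, are symmetric and commute with $G$. Hence they commute with $M$. The first shows that $M$ acts identically on the two planes. The second then shows that this action is complex linear, so $b=0$.

Otherwise $\lambda_k=\lambda_r\lambda_s$ with both factors nontrivial, and so $r,s\ne k$. For each $x$, the quadratic polynomial
$$
q(y)=z_k(x)z_r(y)z_s(y)-z_r(x)z_s(x)z_k(y)
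$$
vanishes on $Gx$. By Lemma 6(1), the cubic form
$$
z_k(x)\,\mu[z_r(Rx)z_s(Rx)]-z_r(x)z_s(x)\big(az_k(x)+b\overline{z_k(x)}\big)
$$
vanishes at every $p_i$. By (G2) it is the zero polynomial. View it as a polynomial in the independent variables $z_1,\dots,z_d$, one of which is $\bar z_k$. The only term not divisible by $z_k$ is $-bz_rz_s\bar z_k$. Thus $b=0$.

We now have $z_k(Mx)=a_kz_k(x)$ for all $k$. Lemma 6(1) gives $Mp_1=\sum_gw_g\,gp_1$. Outside a null set all $z_k(p_1)$ are nonzero, so $a_k=\sum_gw_g\lambda_k(g)$. Hence $M=\sum_gw_gg$. ∎

### 4.2. The rotation group of the triangular prism

The group $D_3$ acts on $\mathbb C\times\mathbb R$ by $(z,h)\mapsto(\omega z,h)$ and $(z,h)\mapsto(\omega\bar z,-h)$, where $\omega^3=1$.

**Proposition 9.** *Almost every $D_3$-cloud is convex exact.*

*Proof.* Apply Lemma 6(2) to the projection onto the axis. Up to null polynomials,
$$
R(z,h)=(az+b\bar z,\ \varepsilon h),
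$$
where $a,b,\varepsilon$ are linear forms in $R$. Every point $(z',h')$ of the orbit of $(z,h)$ satisfies
$$
2h|z|^2z'^2=\overline{z'}\,\big((h+h')z^3+(h-h')\bar z^3\big).
$$
Take $(z,h)=p_i$, where $h\ne0$ outside a null set. Lemma 6(1) gives
$$
2|z|^2\mu[(az+b\bar z)^2]
=z^3\mu[(1+\varepsilon)(\bar a\bar z+\bar bz)]+\bar z^3\mu[(1-\varepsilon)(\bar a\bar z+\bar bz)].
$$
Both sides are quartic forms on the plane. Outside a null set they agree on $m\ge5$ distinct lines, so they are identical. Comparing the coefficients of $z^4$ and $\bar z^4$ gives
$$
\mu[(1+\varepsilon)b]=\mu[(1-\varepsilon)a]=0.\tag{3}
$$

Now let $w$ be the probability vector of Lemma 6(1) at $p_1=(z,h)$. Apply that lemma to the polynomials $(h+h')z'$, $(h-h')z'$ and $h'$ in $(z',h')$. Using (3) and $hz\neq0$, we obtain
$$
\mu[a]=\sum_gw_ga(g),\qquad \mu[b]=\sum_gw_gb(g),\qquad \mu[\varepsilon]=\sum_gw_g\varepsilon(g).
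$$
Hence $M=\sum_gw_gg$. ∎

### 4.3. Triangular mirror symmetry

Let $A_2$ act on the plane with the first coordinate axis as a mirror. An orbit on the unit circle that avoids the mirrors consists of six points $(c_i,\pm s_i)$. The numbers $c_i=\cos(\phi+2\pi i/3)$, $i=1,2,3$, are distinct. For $\{i,j,k\}=\{1,2,3\}$,
$$
\sum_ic_i=0,\qquad\sum_ic_i^2=\tfrac32,\qquad c_jc_k=c_i^2-\tfrac34 .\tag{4}
$$
So the Lagrange polynomials of the nodes $c_1,c_2,c_3$ are
$$
L_i(t)=\frac{t^2+c_it+c_i^2-\frac34}{\Lambda_i},\qquad \Lambda_i=(c_i-c_j)(c_i-c_k)=3c_i^2-\tfrac34 .\tag{5}
$$

**Proposition 10.** *Let $G$ be a reflection group whose components have type $A_1$ or $A_2$. Almost every $G$-cloud satisfying the angle condition of Theorem 2(1) is convex exact.*

*Proof.* Split $\mathbb R^d$ into the lines and planes of the components and the fixed space. By Lemma 6(2), the off-diagonal blocks of $R$ are null. Since $\operatorname{conv}G$ is a product, we may treat each diagonal block of $M$ separately. On the fixed space, $M$ is the identity by Lemma 6(3). On a line it lies in $[-1,1]$, by Cauchy–Schwarz.

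Let $S$ be the block of $R$ on an $A_2$ plane. Let $v_1=(1,0),v_2,v_3$ be the vertices of the triangle. The matrix
$$
B_{k\ell}=\tfrac13\big(1+2\langle v_k,\mu[S]v_\ell\rangle\big)
$$
has unit row and column sums, and $\mu[S]v_\ell=\sum_kB_{k\ell}v_k$. If $B\ge0$, Birkhoff's theorem gives $\mu[S]\in\operatorname{conv}A_2$. By the invariance of $\mathcal N_R(P)$, it suffices to prove that
$$
\beta:=\mu[S_{11}]+\tfrac12\ge0
$$
for every $\mu\in\mathcal N(P)$.

Write $\mu[S_{11}^2]=\frac14+u$, so that $\mu[S_{12}^2]=\frac34-u$. Take an orbit whose projection makes an angle $\theta\le15^\circ$ with a mirror line. Outside a null set, $\theta>0$. Scale the projection to the unit circle.

The polynomial $L_i$ of the first coordinate is nonnegative on the projected orbit. So Lemma 6(1) gives $\mu[L_i(S_{11}c_i\pm S_{12}s_i)]\ge0$. Averaging over the two signs yields
$$
\frac{c_i^2\beta-(1-2c_i^2)u}{3c_i^2-\frac34}\ge0 .
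$$
Two of the numbers $c_i^2$ are
$$
t_+=\cos^2(60^\circ-\theta)\in(\tfrac14,\tfrac12],\qquad t_-=\cos^2(60^\circ+\theta)<\tfrac14 .
$$
Therefore
$$
t_+\beta\ge(1-2t_+)u,\qquad t_-\beta\le(1-2t_-)u .
$$
Multiply the first inequality by $1-2t_->0$ and the second by $1-2t_+\ge0$, and subtract. This gives $(t_+-t_-)\beta\ge0$, so $\beta\ge0$. ∎

*Remark.* Recovery depends on the representation, and not just on the abstract group. Let any finite $G\subset\mathcal O(k)$ act on $\mathbb R^{k\times k}$ by left multiplication. By Lemma 6(2), $M$ commutes with right multiplication by symmetric matrices. These generate the full matrix algebra, so $M$ is a left multiplication. Lemma 6(1), at an invertible $p_1$, then gives convex exactness.

## 5. Failure of exact recovery

### 5.1. Isolated characters

**Proposition 11.** *Let $G$ be abelian, with an isolated character $\lambda$ on a plane with coordinate $z$. For every $b\in\mathbb C$ with $|b|=\frac12$, there is a measure that is admissible for all orbits and whose mean acts on this plane by $z\mapsto b\bar z$. In particular, $G$ is obstructed with $Z=\emptyset$.*

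*Proof.* Number the coordinates so that $z_1=z$ and $z_2=\bar z$. Let $t$ be an angle with density
$$
\frac1{2\pi}\big(1+2\operatorname{Re}(\bar be^{it})\big).
$$
Then $\mathbb Ee^{it}=b$ and $\mathbb Ee^{2it}=0$. Let $R$ act on the plane by $z\mapsto e^{it}\bar z$, and on its orthogonal complement by an independent uniform element of $G$.

On an orbit where $z=0$, the uniform matrix $Y$ satisfies (2). On any other orbit, move $x$ to $gx$ with probability
$$
w_g(x)=\frac1{|G|}\left(1+2\operatorname{Re}\Big(\bar b\,\lambda(g)\,\frac{z(x)}{\overline{z(x)}}\Big)\right)\ge0 .
$$
This defines a doubly stochastic matrix. Indeed, both $\sum_gw_g(x)$ and $\sum_gw_g(g^{-1}y)$ equal one, because $\sum_g\lambda(g)^{\pm1}=0$.

Let $q$ be a monomial in the $z_k$, with character $\chi$. By orthogonality of characters,
$$
\sum_gw_g(x)q(gx)=q(x)\cdot
\begin{cases}
1&\chi=1,\\
b\bar z/z&\chi=\lambda,\\
\bar bz/\bar z&\chi=\bar\lambda,\\
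0&\text{otherwise.}
\end{cases}
$$
We compare this with $\mathbb Eq(Rx)$, using that $\bar\lambda$ is also isolated. Up to conjugation, the monomials of degree at most two are as follows.

- If $q$ involves neither $z$ nor $\bar z$, then $\chi\ne\lambda,\bar\lambda$. Both sides equal the average of $q$ over $Gx$.
- For $q=z\bar z$, both sides equal $|z|^2$.
- For $q=z$, both sides equal $b\bar z$. For $q=zz_k$ with $\lambda_k=1$, both equal $b\bar zz_k$.
- For $q=z^2$, or $q=zz_k$ with $k\ge3$ and $\lambda_k\ne1$, we have $\chi\notin\{1,\lambda,\bar\lambda\}$. Both sides vanish.

Thus (2) holds. Every element of $\operatorname{conv}G$ is complex linear on the plane, and the mean of $R$ is not. ∎

### 5.2. Dihedral groups in the plane

Let $I_2(N)$ be the symmetry group of the regular $N$-gon, so that $I_2(3)=A_2$.

**Proposition 12.** *Let $N\ge3$, and take finitely many orbits of $I_2(N)$ that avoid the mirrors. If $N=3$, assume that their points make angles greater than $15^\circ$ with all mirror lines. Then a single measure with mean outside $\operatorname{conv}I_2(N)$ is admissible for each of them. In particular, $I_2(N)$ is obstructed for $N\ge4$.*

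*Proof.* Put $\alpha=\pi/N$, and let $\rho_t$ be the rotation by $\alpha+t$. Consider the affine function $R\mapsto\cos\alpha-\frac12\langle\rho_0,R\rangle$. On reflections it equals $\cos\alpha$, and on $\rho_t$ it equals
$$
\ell(t)=\cos\alpha-\cos t .
$$
The rotations in $I_2(N)$ have $t\in\alpha+2\alpha\mathbb Z$, so the function is nonnegative on $I_2(N)$. We will find an admissible law of $\rho_t$ with $\mathbb E\ell(t)<0$.

After rotating and scaling, a given orbit is $O_+\cup O_-$, where
$$
O_\pm=\{e^{i(\pm\theta+2k\alpha)}:k\in\mathbb Z\}
$$
and $\theta\in(0,\alpha/2]$ is the angle to the nearest mirror. Put $\gamma=\alpha-2\theta$. The hypotheses give $0\le\gamma<\alpha$ and $\gamma+\alpha<\pi/2$.

The angles $\gamma$ and $\gamma\pm2\alpha$ give three distinct points of the circle. So for each $\eta$ there is a unique signed measure
$$
c_0\delta_\gamma+c_+\delta_{\gamma+2\alpha}+c_-\delta_{\gamma-2\alpha}
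$$
that integrates $(1,\cos t,\sin t)$ to $(-\eta,-1,0)$. At $\eta=0$, direct substitution shows that
$$
c_\pm=\frac{\cos(\gamma\mp\alpha)}{2\sin\alpha\sin2\alpha}>0,\qquad c_0=-c_+-c_-<0 .
$$
Fix $\eta\in(0,1)$ so small that these signs persist for all the given orbits.

We have $\ell(\gamma)<0<\ell(\gamma\pm2\alpha)$. Dividing the signed measure by $\ell$ therefore gives a positive measure $\sigma$. The measure
$$
\sigma_*=-\frac{1+\eta}{2\ell(0)}\,\delta_0+\frac{1-\eta}{2\ell(\pi)}\,\delta_\pi
$$
is also positive, and it does not depend on the orbit. Both $\sigma$ and $\sigma_*$ integrate $\ell(t)\cdot(1,\cos t,\sin t)$ to $(-\eta,-1,0)$.

These three functions span the trigonometric polynomials of degree at most two that vanish at $\pm\alpha$. Hence, on all trigonometric polynomials of degree at most two, $\sigma_*-\sigma$ agrees with some $\beta_+\delta_\alpha+\beta_-\delta_{-\alpha}$. Choose $L$ at least as large as $|\beta_\pm|$ for every orbit. The positive measures
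$$
\sigma_*+L\delta_\alpha+L\delta_{-\alpha}
\qquad\text{and}\qquad
\sigma+(L+\beta_+)\delta_\alpha+(L+\beta_-)\delta_{-\alpha}
$$
then have the same trigonometric moments through order two. Normalize them to probability measures $\nu$ and $\nu'$. The measure $\nu$ is even, is independent of the orbit, and satisfies $\int\ell\,d\nu<0$.

For $t$ in the support of $\nu'$, apply $\rho_t$ on $O_+$ and $\rho_{-t}$ on $O_-$. This permutes the orbit: it preserves both halves if $t=\pm\alpha$, and exchanges them otherwise. Let $Y$ be the average of these permutation matrices under $\nu'$. Since $q(\rho_tx)$ has degree at most two in $t$ and $\nu$ is even, (2) holds. ∎

### 5.3. Antiprisms and the full tetrahedral group

In this subsection we write points as $(x,y,h)$. Given a random pair $(r,\varepsilon)\in[-1,1]\times\{\pm1\}$, take uniform signs $\sigma_1,\sigma_2$, independent of each other and of the pair. Define a random orthogonal map $R(x,y,h)=(x',y',h')$ by
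$$
x'=rx+\sigma_1\sqrt{1-r^2}\,y,\qquad
y'=\sigma_2\big(ry-\sigma_1\sqrt{1-r^2}\,x\big),\qquad
h'=\varepsilon h .\tag{6}
$$
The law of the image is invariant under $y'\mapsto-y'$, and $x'^2+y'^2=x^2+y^2$. Among laws with these two properties, the moments of order at most two are determined by the law of $h'$ together with
$$
\mathbb E[x'\mid\varepsilon]=\mathbb E[r\mid\varepsilon]\,x,\qquad
\mathbb Ex'^2=\mathbb E[r^2]\,x^2+(1-\mathbb E[r^2])\,y^2 .\tag{7}
$$

**Proposition 13.** *The groups $D_{2d}$ and $T_d$ are obstructed.*

*Proof.* The $D_{2d}$-orbit of $(x,y,h)$ consists of the points $(\pm x,\pm y,h)$ and $(\pm y,\pm x,-h)$. Assume $xyh\ne0$.

In (6), let $r\in(0,1)$ be constant, and let $\varepsilon=1$ with probability $r^2$. Within the orbit, move $(x,y,h)$ to $(x',y',h')$ with probability
$$
\frac14\Big(1+\frac{rx}{x'}\Big)\cdot
\begin{cases}r^2&h'=h,\\1-r^2&h'=-h.\end{cases}
$$
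For small $r$, these numbers are nonnegative on all of finitely many orbits. The terms $rx/x'$ cancel in every row sum and every column sum, so the matrix is doubly stochastic. The law of $h'$ and the moments (7) are correct. So the measure is admissible, and its mean is
$$
M=\operatorname{diag}(r,\,0,\,2r^2-1).
$$

The group $D_{2d}$ lies in the symmetry group $T_d$ of the tetrahedron with vertices $(\pm\sqrt2,0,1)$ and $(0,\pm\sqrt2,-1)$. Put $v_\pm=(\pm\sqrt2,0,1)$. Every $g\in T_d$ satisfies $\langle v_-,gv_+\rangle\ge-1$, whereas
$$
\langle v_-,Mv_+\rangle=-1-2r+2r^2<-1 .
$$
Thus $M\notin\operatorname{conv}T_d$. Since $T_d$-orbits are unions of $D_{2d}$-orbits, both groups are obstructed. ∎

**Proposition 14.** *The group $D_{3d}$ is obstructed.*

*Proof.* We have $D_{3d}=\{\pm(g\oplus1):g\in A_2\}$, with $A_2$ as in Section 4.3. On this group, $4R_{11}-R_{33}=\pm3$.

Let $\eta\in(0,1)$ and $a>0$ be small, and put $b=(1+\eta)a$. In (6), let $\varepsilon$ be uniform. If $\varepsilon=1$, set $r=1-a$. If $\varepsilon=-1$, set
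$$
r=\tfrac12+b\pm\sqrt{\tfrac52a-b-a^2-b^2},
$$
with a uniform sign. For small $a$ this is real and lies in $[-1,1]$. We compute
$$
\mathbb Er^2=\tfrac58+\tfrac a4,\qquad \mathbb E[4R_{11}-R_{33}]=3+2\eta a>3 .
$$
So the mean lies outside $\operatorname{conv}D_{3d}$, and it remains to prove admissibility.

Outside a null set, and after scaling the first two coordinates, an orbit consists of the twelve points $\pm(c_i,\pm s_i,h)$, with the $c_i$ as in (4). Exactly one $\Lambda_i$ is negative, namely that of the middle node. Choose
$$
\zeta_j>\max_i\Lambda_i\ \text{ if }\Lambda_j<0,\qquad\qquad \zeta_j=\tfrac12\min_i\Lambda_i\ \text{ if }\Lambda_j>0 .
$$
Define
$$
\begin{aligned}
e_j^+&=(1-a)c_j,& f_j^+&=c_j^2+a\big(\tfrac13\zeta_j-\tfrac12\big),\\
e_j^-&=-(\tfrac12+b)c_j,& f_j^-&=\tfrac34-\tfrac12c_j^2+a\big(c_j^2-\tfrac13\zeta_j\big).
\end{aligned}
$$
By (5), the weights
$$
w_{ij}^\pm=\frac{f_j^\pm+c_ie_j^\pm+c_i^2-\frac34}{\Lambda_i},\qquad i=1,2,3,
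$$
on the nodes $c_i$ have total mass one, mean $e_j^\pm$ and second moment $f_j^\pm$.

We check that these weights are positive. At $a=0$ we have $w_{jj}^+=1$, and $w_{ij}^-=\frac12$ for $i\ne j$. These remain positive for small $a$. By (4), the other weights are
$$
w_{ij}^+=\frac{a(\zeta_j-\Lambda_k)}{3\Lambda_i}\quad(\{i,j,k\}=\{1,2,3\}),\qquad
w_{jj}^-=-\frac{a(\zeta_j+3\eta c_j^2)}{3\Lambda_j}.
$$
By the choice of $\zeta_j$, they are positive for small $\eta$. We may choose $\eta$, and then $a$, to serve finitely many orbits at once.

Move $(c_j,\pm s_j,h)$ to each of the two points $\varepsilon(c_i,\pm s_i,h)$ with probability $\frac14w_{ij}^\varepsilon$. Treat the other six starting points by negating both the starting point and the target.

The conditional means of $x'$ are $e_j^+$ and $-e_j^-$, as (7) requires. The second moment is
$$
\tfrac12(f_j^++f_j^-)=\tfrac38+\tfrac14c_j^2+\tfrac a2\big(c_j^2-\tfrac12\big),
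$$
which also agrees with (7). Finally, by (4), the total mass arriving at a point with index $i$ is
$$
\frac12\sum_j(w_{ij}^++w_{ij}^-)=\frac{\frac32+3c_i^2-\frac94}{\Lambda_i}=1 .
$$
So the matrix is doubly stochastic. ∎

### 5.4. The other tetrahedral groups

The group $T_h$ consists of the cyclic permutations of three coordinates, combined with arbitrary sign changes. Its subgroup $T$ consists of the elements whose signs have product one.

**Proposition 15.** *The groups $T$ and $T_h$ are obstructed.*

*Proof.* Let $\tau$ exchange the last two coordinates. For $g\in T_h$, the matrix $\tau g$ has exactly one nonzero diagonal entry, so $\operatorname{tr}(\tau g)=\pm1$. Let $\nu_0$ be the uniform measure on the six-element set
$$
F=\{g\in T:\operatorname{tr}(\tau g)=1\}.
$$
For small $a>0$, put $\nu=(1-a)\nu_0+a\delta_\tau$. Then $\mathbb E_\nu\operatorname{tr}(\tau R)=1+2a$, so the mean of $\nu$ lies outside $\operatorname{conv}T_h$.

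Let $O$ be the $T$-orbit of a point whose squared coordinates are nonzero and distinct. We show that $\nu$ is admissible for $O$ for all sufficiently small $a$. This suffices, because $T_h$-orbits are unions of $T$-orbits.

*Step 1: a strictly positive matrix for $\nu_0$.* For $x\in O$, put
$$
x^{-1}=(1/x_1,1/x_2,1/x_3),\qquad\kappa(x)=x\times x^{-1}.
$$
All coordinates of $\kappa(x)$ are nonzero, and $\kappa(gx)=g\kappa(x)$ for $g\in T$. We claim that
$$
\sum_{g\in T}q(gx)\,g\kappa(x)=0\qquad(q\in\mathcal P_2).\tag{8}
$$
For $q=1$ and $q=y_i^2$, this holds because $q$ is invariant under the four diagonal elements of $T$, whose sum is zero. For the other monomials we use Schur's relation
$$
\sum_{g\in T}\langle v,gu\rangle\,g\kappa=4\langle u,\kappa\rangle v .
$$
Taking $u=x$ handles $q=y_i$. At $y=gx$ we have $y_jy_k=x_1x_2x_3\,(gx^{-1})_i$ for $\{i,j,k\}=\{1,2,3\}$, so taking $u=x^{-1}$ handles $q=y_jy_k$. This proves (8).

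The group $T$ acts freely on $O$, so we may define
$$
Y^0_{gx,\,x}=\tfrac16\mathbf 1_F(g)-\eta\,\langle\kappa(x),\tau g\kappa(x)\rangle .
$$
By (8), this matrix satisfies the identities (2) for $\nu_0$. In particular its column sums are one. The row of $y$ has sum
$$
1-\eta\sum_g\langle g^{-1}\kappa(y),\tau\kappa(y)\rangle=1 .
$$
If $g\in T\setminus F$, then $\tau g$ has a diagonal entry $-1$, say in position $i$, and its other two nonzero entries have opposite signs. Hence $\langle\kappa,\tau g\kappa\rangle=-\kappa_i^2<0$. So every entry of $Y^0$ is strictly positive for small $\eta>0$.

*Step 2: the only quadric through $O$ is its sphere.* With indices taken modulo three, suppose that
$$
q(y)=c+\sum_i\big(u_iy_i+v_iy_{i+1}y_{i+2}+w_iy_i^2\big)
$$
vanishes on $O=Tx$. The functions $1,s_1,s_2,s_3$ are linearly independent on the sign vectors with $s_1s_2s_3=1$. So for each cyclic shift $y$ of $x$,
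$$
u_iy_i^2+v_ix_1x_2x_3=0,\qquad c+\sum_iw_iy_i^2=0 .
$$
The squares $x_i^2$ are distinct, so $u=v=0$. The differences of the cyclic shifts of $(x_1^2,x_2^2,x_3^2)$ span $\mathbf 1^\perp$, so $w$ is constant. Thus $q$ is a multiple of $\|y\|^2-\|x\|^2$.

*Step 3: a signed matrix for $\delta_\tau$.* Consider the restrictions of $\mathcal P_2$ to the sphere containing $O$. By Step 2, summation over $O$ defines an inner product on this space. Take an orthonormal basis $(q_k)$ and put $K(u,y)=\sum_kq_k(u)q_k(y)$. Then
$$
q(u)=\sum_{y\in O}K(u,y)q(y)
$$
for all $q\in\mathcal P_2$ and all $u$ on the sphere. Hence $Y^1_{yx}=K(\tau x,y)$ satisfies the identities (2) for $\delta_\tau$.

The sets $O$ and $\tau O$ both have mean zero, and they have the same scalar matrix of second moments. Therefore
$$
\sum_{x\in O}K(\tau x,y)=\sum_{x\in O}K(x,y)=1 .
$$
So $Y^1$ has unit row and column sums. For small $a$, the matrix $(1-a)Y^0+aY^1$ is nonnegative, and it shows that $\nu$ is admissible. ∎

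*Remark.* Obstructed groups can have convex exact clouds. Let $P$ be the four vertices of a regular tetrahedron, so that every permutation of $P$ is a symmetry. Then $\mu[R]P=P\mu[X]$ and Birkhoff's theorem give $\mu[R]\in\operatorname{conv}T_d$.

## 6. Classification

*Proof of Theorem 3.* The first statement is Proposition 8. The second follows from Proposition 11 and Lemma 7 with $U=0$. ∎

*Proof of Theorem 2.* In case 1, sufficiency is Proposition 10. For necessity, suppose the angle condition fails in some $A_2$ plane. Apply Proposition 12 with $N=3$, and Lemma 7 with $U$ the orthogonal complement of that plane.

For case 2 we use two standard facts [8, §§1.12, 2.7]. The Coxeter graph of a finite reflection group is a forest. The subgroup generated by a set of simple reflections is the pointwise stabilizer of the intersection of their mirrors.

A component other than $A_1$ or $A_2$ has either an edge labeled $N\ge4$, or an induced path on three vertices with both labels equal to $3$. The corresponding stabilizer is $I_2(N)$ or $A_3=T_d$. It is obstructed by Proposition 12 or 13, and Lemma 7 applies.

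For the last assertion, note that the angle condition fails on a set of positive measure whenever there is an $A_2$ component. ∎

*Proof of Theorem 1.* Suppose first that $G$ has a rotation axis of order $N\ge4$. The pointwise stabilizer of the axis acts on the perpendicular plane.

If a mirror contains the axis, this stabilizer is $I_2(N)$, which is obstructed by Proposition 12. Otherwise it is cyclic, with characters $\lambda,\bar\lambda$ of order $N$. None of $\lambda^2$, $1$, $\bar\lambda^2$ equals $\lambda$, so $\lambda$ is isolated. The stabilizer is then obstructed with $Z=\emptyset$, by Proposition 11. In both cases Lemma 7 gives the claim in part 3.

The finite subgroups of $\mathcal O(3)$ are, up to conjugacy, the axial groups
$$
C_N,\ S_{2N},\ C_{Nh},\ C_{Nv},\ D_N,\ D_{Nd},\ D_{Nh},
$$
each containing a rotation of order $N$, and the polyhedral groups $T,T_d,T_h,O,O_h,I,I_h$ [3, 9]. Exactly twenty of these have no rotation of order at least four. They are covered as follows.

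| Groups | Convex exactness | Reason |
|---|---|---|
| $C_1,C_i,C_s,C_2,C_{2h},C_{2v},D_2,D_{2h}$ | almost always | Theorem 3: all characters are real |
| $C_3,C_{3h}$ | almost always | Theorem 3: $\lambda=\bar\lambda\cdot\bar\lambda$ |
| $S_4$ | almost always | Theorem 3: the characters are $\lambda,\bar\lambda,\lambda^2$, and $\lambda=\bar\lambda\cdot\lambda^2$ |
| $D_3$ | almost always | Proposition 9 |
| $C_{3v},C_{3h}\cdot C_{3v}=D_{3h}$ | $15^\circ$ criterion | Theorem 2, with types $A_2$ and $A_2\times A_1$ |
| $S_6$ | never | Theorem 3: the characters are the odd powers of a character of order six, and their products are even powers |
| $D_{2d},T_d$ | almost never | Proposition 13 |
| $D_{3d}$ | almost never | Proposition 14 |
| $T,T_h$ | almost never | Proposition 15 |

This completes the classification. ∎

## 7. Finding extreme points

The random algorithm of [5] maximizes $\langle W,\mu[R]\rangle$ over $\mathcal N(P)$, where $W$ is uniform on the unit sphere of $\mathbb R^{d\times d}$. Only the direction of $W$ matters, so we may take its entries to be independent standard Gaussians.

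Suppose $\mathrm{Sym}(P)$ is finite. If $P$ is convex exact, the maximizer in $\mathcal N_R(P)$ is almost surely a unique symmetry $g$. The only doubly stochastic solution $Y$ of $gP=PY$ is the corresponding permutation [5, Lemma 8]. So the algorithm succeeds with probability one.

If $P$ is not convex exact, the support function of $\mathcal N_R(P)$ exceeds that of $\operatorname{conv}\mathrm{Sym}(P)$ on a nonempty open set of $W$. So the algorithm fails with positive probability.

*Proof of Theorem 4.* Let $g\in G$, choose one of the $k$ planes, and let $|b|=\frac12$. Replace the block of $g$ on that plane by $z\mapsto b\bar z$. By Proposition 11, Lemma 7 and the invariance of $\mathcal N_R(P)$, the resulting matrix lies in $\mathcal N_R(P)$.

The inner product of the $j$-th diagonal block of $W$ with the map $z\mapsto az+b\bar z$ has the form
$$
\operatorname{Re}(\bar\xi_ja)+\operatorname{Re}(\bar\zeta_jb).
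$$
The $2k$ variables $\xi_j,\zeta_j$ are independent, identically distributed, circular complex Gaussians.

If some $g\in G$ is a maximizer, none of the replacements above can increase the objective. Hence $|\xi_j|\ge\frac12|\zeta_j|$ for every $j$. The squared moduli are independent exponential variables with a common mean. So these $k$ events are independent, and each has probability $1/(1+\frac14)=\frac45$. ∎
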